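# The Limits of Truthful Welfare Maximization with Online Bidders and Free Reassignment

Claude

*Autonomous unpublished manuscript*

In submodular welfare maximization with online bidders, bidders arrive in adversarial order, and the seller may move items from earlier bidders to the newcomer at no cost. Korula, Mirrokni and Yan obtain a competitive ratio of $1/2$ for this problem, and $1-\frac1e-o(1)$ when supplies are large relative to each bidder's demand. We show that no constant ratio is possible once valuations are private, even for unit-demand bidders and arbitrarily large supplies. This holds for every mechanism that is truthful in expectation against all reports of the other bidders, earlier and later.

We measure the loss in two ways. If each bidder has a private set of acceptable items and a private value in $[1,W]$, where $W>1$ and the number of items is unrestricted, the optimal truthful ratio is exactly the root $\rho$ of $W^\rho=e(1-\rho)$. Posted prices attain this ratio without moving any item, so truthfulness removes the entire worst-case benefit of reassignment. If values are unbounded and there are $m$ items in unit supply, the optimal truthful ratio is $(\log m)^{-1+o(1)}$, for both unit-demand and monotone submodular bidders. The impossibility results need no computational assumptions.

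## 1. INTRODUCTION

A seller who serves bidders one at a time may give away an item just before a much better customer appears. In online advertising, the usual remedy is free disposal [Feldman et al. 2009]. Korula, Mirrokni and Yan [2012] carry this remedy to combinatorial allocation in their problem of *submodular welfare maximization (SWM) with online bidders*; see also [Devanur et al. 2016]. An arriving bidder may be given any items, including items held by others, but receives nothing further after her arrival. Their algorithm PD-Exp is $1/2$-competitive. Its ratio approaches $1-\frac1e$ when each bidder can use only a small part of each item's supply.

PD-Exp resembles an auction: it keeps a price for each item and gives each bidder her demand at the current prices. It is natural to hope for a version in which bidders want to report their true valuations. With one item this is easy, since reassignment lets the seller run a second-price auction online.

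With two items, a difficulty appears. A bidder who accepts either $a$ or $b$ may be given $a$, lose it to a later bidder, and wish she had asked only for $b$. The seller has several ways to respond:

- **Backups:** give the bidder several items, so that one is likely to remain.
- **Protection and eviction:** refuse to take her last item, or cancel her allocation regardless of which item she chose.
- **Deferred payments:** set charges and compensation after seeing the whole input.

In this paper we show that no combination of these, or of any other devices, gives a constant competitive ratio.

### 1.1. Problems and Results

We consider two models of unit-demand bidders. Throughout, *truthful* means truthful in expectation, as defined in Section 2.

In Section 3 we study the *single-value model*. A bidder has a private set of acceptable items and a private value in $[1,W]$ for receiving any of them, where $W>1$. Let $\rho(W)$ be the unique solution in $(0,1)$ of

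$$W^{\rho}=e(1-\rho).$$

Theorem 3.1 shows that, as the number of items grows, no truthful mechanism beats $\rho(W)$, whatever the supply of each item. For example, $\rho(2)\approx0.485$ and $\rho(10)\approx0.287$, and $1/\rho(W)=\ln W+1+o(1)$ for large $W$. The number $\rho(W)$ is the optimal ratio for algorithms that ignore incentives and *cannot reassign* [Ma and Simchi-Levi 2020]. Truthfulness therefore costs exactly as much as forbidding reassignment, for every $W>1$.

In Section 4 we study the *general unit-demand model*, in which values are unbounded and depend on the item. Theorem 4.1 shows that with $m$ items, and any common supply, every truthful mechanism has ratio

$$O\!\left(\frac{(\log\log m)^5}{\log m}\right).$$

Section 5 gives mechanisms that match these bounds, the first exactly and the second up to its $\log\log m$ factors. Posted prices achieve $\rho(W)$ in the single-value model. They achieve $\rho(W)-o(1)$ for submodular bidders whose nonzero marginal values lie in $[1,W]$, when supplies are large relative to demand. For arbitrary monotone submodular bidders and unit supplies, a truthful mechanism achieves $\Omega(1/\log m)$. These mechanisms adapt known techniques; our contribution is the two impossibility theorems.

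### 1.2. Constructions and Technique

Both constructions place the items in a high-dimensional space. Each bidder wants an item near her private *center*. Over many phases, demand concentrates in a small random region, described by coordinates that are revealed one at a time. Each proof combines two facts.

The first concerns *capacity*. Few bidders centered in the final region can be served. Backups outside the region would help them, but the mechanism does not know in which directions to look, and each copy has only one holder at a time.

The second concerns *incentives*. A bidder centered in the final region must be served about as often as a typical bidder of her phase. Together, the two facts limit the total rate of service over all phases, just as if allocations were irrevocable.

In Section 3, acceptable sets are Hamming balls of random radius. The incentive statement holds because a ball contains every nearby ball of slightly smaller radius. This argument gives the exact constant, but is wasteful in the dimension.

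In Section 4, we move centers continuously toward the final region and differentiate the bidder's utility along the way. Truthfulness expresses the derivative through the item she ends up with. That item must be one she was given before the direction of motion was drawn, so the derivative is usually small. A dimension nearly linear in the number of phases then suffices.

### 1.3. Related Work

Without incentives, unit-demand bidders admit ratio $1-\frac1e-o(1)$ for large supplies [Feldman et al. 2009], and a recent preprint obtains $0.6$ for unit supplies [Farhadi and Hajiaghayi 2026]. Costly cancellations are studied in [Babaioff et al. 2009; Ekbatani et al. 2022], and with strategic bidders in [Constantin et al. 2009]. Kozik and Matecki [2014] show that backups improve the deterministic ratio for unweighted matching. Standard hard instances for online matching thus cannot be assumed to remain hard in our setting.

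Without reassignment, logarithmic dependence on $W$ goes back to the online auctions of Lavi and Nisan [2000]. Ma and Simchi-Levi [2020] determine the exact ratio for matching, and we use their profile of values. The idea of hiding the useful direction among many candidates comes from streaming lower bounds based on Ruzsa–Szemerédi graphs, particularly that of Kapralov [2013]. Lemma 3.3 is an analogue of his argument.

Other impossibility results for truthful online allocation concern expiring items [Lavi and Nisan 2005] or online supply [Babaioff et al. 2010; Devanur et al. 2018]. The closest is by Feldman et al. [2022], who consider single-value bidders with the *items* arriving online. They prove a nearly logarithmic loss for universally truthful mechanisms, and a loss of a factor $2$ for truthfulness in expectation. We know of no earlier superconstant bound for online bidders with free reassignment. Adversarial order is necessary for such a bound, since unit-demand bidders in random order admit a truthful $1/e$-competitive mechanism [Reiffenhäuser 2019].

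## 2. DEFINING TRUTHFUL REASSIGNMENT

There are $m$ items. In Sections 3 and 4, each has $B\ge1$ copies, and $C=mB$ is the total number of copies. A unit-demand bidder values a bundle at her best item in it.

On arrival, a bidder reports a valuation from a given domain. The mechanism may take any copies from earlier bidders, and may give the newcomer any set of free copies. It never gives a copy to an earlier bidder. After the last arrival, it may take away further copies, and it fixes payments of either sign. A bidder's utility is her value for her final bundle minus her payment. She is *served* if that value is positive.

*Definition 2.1 (Truthfulness).* A mechanism is *truthful* if, for every bidder and all fixed reports of the earlier and later bidders, reporting her true valuation maximizes her expected utility over the mechanism's coins. It is *universally truthful* if this holds for every outcome of the coins.

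We assume that mechanisms are measurable and have finite expected payments. The impossibility results do not assume individual rationality, and allow the mechanism to know the number of bidders.

Let ALG be the total value of the final bundles, and OPT the offline optimum. A mechanism is $c$-competitive if $\mathbb E[\mathrm{ALG}]\ge c\cdot\mathrm{OPT}$ on every input. To bound $c$, it suffices to bound $\mathbb E[\mathrm{ALG}]/\mathbb E[\mathrm{OPT}]$ for a distribution of inputs.

We use truthfulness only through the following standard inequality, which underlies the envelope theorem [Milgrom and Segal 2002].

LEMMA 2.2. *Fix a truthful mechanism, a bidder, and all other reports. Let $U(f)$ be her expected utility and $S_f$ her final bundle when she has and reports valuation $f$. For all $f,f'$ in the domain,*

$$U(f')\ge U(f)+\mathbb E[f'(S_f)-f(S_f)].$$

*In particular, $f'\ge f$ implies $U(f')\ge U(f)$, and always $|U(f')-U(f)|\le\max_S|f'(S)-f(S)|$.*

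PROOF. The right-hand side is the expected utility of a bidder with valuation $f'$ who reports $f$. The last claim follows by also exchanging $f$ and $f'$. □

## 3. THE SINGLE-VALUE MODEL

### 3.1. Model and Main Theorem

A bidder's type is a pair $(N,w)$, where $N$ is a set of items and $w\in[1,W]$. She has value $w$ for a bundle containing a copy of an item in $N$, and value zero otherwise.

THEOREM 3.1. *For every $W>1$ and $\varepsilon>0$ there is an $m$ such that, for every $B\ge1$, no truthful mechanism for the single-value model with $m$ items and $B$ copies of each is $(\rho(W)+\varepsilon)$-competitive.*

### 3.2. Construction

The parameters are integers $k\ge2$, $K\ge1$, $Q\ge1$ and $R,D>K$, a real $\delta\in(0,1]$, and values $w_1,\dots,w_{K+1}\in[1,W/(1+\delta)]$. We choose them at the end. Write $q=1-1/k$.

**Items.** Each point of $[k]^D$ carries $Q$ items, and hence $b=QB$ copies. Thus $C=bk^D$.

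**Cuts.** Draw a uniformly random sequence $u_1,\dots,u_K$ of distinct coordinates. Independently, draw independent uniform symbols $a_1,\dots,a_K\in[k]$. We call $(u_t,a_t)$ the $t$-th *cut*. Put

$$V_1=[k]^D,\qquad V_{t+1}=\{x\in V_t:x_{u_t}\ne a_t\},\qquad T=V_{K+1}.$$

The set $V_t$ carries exactly $q^{t-1}C$ copies.

**Bidders.** There are $K+1$ phases. Phase $t$ has $n_t=\lambda_tq^{t-1}C$ bidders, where $\lambda_t=1/k$ for $t\le K$ and $\lambda_{K+1}=1$. These numbers are integers. Given the cuts, each bidder of phase $t$ draws three independent uniform parameters: a center $x\in V_t$, a radius $r\in\{1,\dots,R\}$, and a value in $[w_t,(1+\delta)w_t]$. Her acceptable set $N_t(x,r)$ consists of the items at points of $V_t$ within Hamming distance $r$ of $x$.

**Information.** Let $\mathcal F_s$ consist of the first $s-1$ cuts, the parameters of the bidders in phases $1,\dots,s$, and the mechanism's coins. It determines who holds each copy at the end of phase $s$. Given $\mathcal F_s$, the remaining coordinates of the cuts form a uniformly random sequence of unused coordinates, and the remaining symbols are independent and uniform.

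### 3.3. Analysis

LEMMA 3.2. $\mathbb E[\mathrm{OPT}]\ge\big(1-\frac1{2\sqrt Q}\big)\sum_{t=1}^{K+1}n_tw_t$.

PROOF. Fix the cuts. Send each bidder of phase $t\le K$ to the point obtained from her center by setting coordinate $u_t$ to $a_t$. She accepts the items at this point, which is uniform in $V_t\setminus V_{t+1}$. Send each bidder of the last phase to her center.

Different phases use disjoint sets of points, and phase $t$ uses $n_t/b$ points. The number $X$ of bidders sent to a point is therefore binomial with mean $b$. The expected number we can serve there is

$$\mathbb E\min(X,b)=b-\tfrac12\mathbb E|X-b|\ge b-\tfrac12\sqrt b.$$

Sum over the points and use $b\ge Q$. □

The next lemma limits the use of backups. It does not require truthfulness.

LEMMA 3.3. *The expected number of served bidders with centers in $T$ is at most $(1+\eta)q^KC$, where $\eta=KR/(D-K)$.*

PROOF. At most $q^KC$ bidders end with a copy located in $T$. Consider any other served bidder with center in $T$, and let $t$ be her phase. She ends with an acceptable copy located in $V_s\setminus V_{s+1}$ for some $t\le s\le K$. Since she receives copies only on arrival, she held it at the end of phase $s$.

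Accordingly, say that a copy at $y\in V_s$ *escapes at cut $s$* if $y\notin V_{s+1}$, and its holder at the end of phase $s$ accepts it and has her center in $T$. It suffices to count escapes.

Condition on $\mathcal F_s$, and consider a copy at $y\in V_s$ whose holder accepts it and has center $x$. The points $x$ and $y$ differ in at most $R$ coordinates. An escape requires that $u_s$ is one of these coordinates, that $a_s=y_{u_s}$, and that $x$ survives the last $K-s$ cuts. Its probability is at most

$$\frac{R}{D-K}\cdot\frac1k\cdot q^{K-s}.$$

Summing over the $q^{s-1}C$ copies in $V_s$ and over $s$ gives at most $\eta q^KC/(k-1)\le\eta q^KC$ expected escapes. □

LEMMA 3.4. *Let $\gamma=3K/(\delta R)$. Under a truthful mechanism, every bidder of phase $t$ satisfies*

$$\Pr[\text{she is served and her center is in }T]\ge q^{K-t+1}\big(\Pr[\text{she is served}]-\gamma\big).$$

PROOF. Condition on all cuts and on the parameters of all other bidders. Her own parameters remain independent and uniform. Let $U(N,w)$ be her expected utility and $\sigma(N,w)$ her probability of being served. Lemma 2.2 gives

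$$U(N,w')\ge U(N,w)+(w'-w)\,\sigma(N,w).$$

So $U(N,\cdot)$ is Lipschitz, with derivative $\sigma(N,\cdot)$ almost everywhere. Define $\bar U(x,w)=\frac1R\sum_{r=1}^RU(N_t(x,r),w)$. Her probability of being served, given her center $x$, is then

$$\sigma(x)=\frac{\bar U(x,(1+\delta)w_t)-\bar U(x,w_t)}{\delta w_t}.\tag{1}$$

Suppose $x,x'\in V_t$ differ in at most $K$ coordinates. Then $N_t(x,r)\subseteq N_t(x',r+K)$. By Lemma 2.2, for $r\le R-K$ the $r$-th utility in $\bar U(x,w)$ is at most the $(r+K)$-th utility in $\bar U(x',w)$. Pair the remaining $K$ utilities on each side arbitrarily. By the same lemma, each pair differs by at most $w$. By symmetry,

$$|\bar U(x,w)-\bar U(x',w)|\le Kw/R.$$

Now (1) gives $|\sigma(x)-\sigma(x')|\le K(2+\delta)/(\delta R)\le\gamma$.

Draw $x$ uniformly from $V_t$. Form $x'$ by redrawing coordinate $u_s$ uniformly from $[k]\setminus\{a_s\}$, for each $t\le s\le K$. Then $x'$ is uniform in $T$, and $\mathbb E\,\sigma(x')\ge\mathbb E\,\sigma(x)-\gamma$. Multiply by $|T|/|V_t|=q^{K-t+1}$ and remove the conditioning. □

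PROOF OF THEOREM 3.1. Let $\sigma_t$ be the expected fraction of the bidders of phase $t$ who are served. Since $n_tq^{K-t+1}=\lambda_tq^KC$, Lemmas 3.3 and 3.4 give

$$\sum_{t=1}^{K+1}\lambda_t\sigma_t\le1+\eta+(K+1)\gamma.\tag{2}$$

Write $\rho=\rho(W)$ and $\alpha=-\ln(1-\rho)=1-\rho\ln W$. Take $\delta$ with $1+\delta<W$, take $k$ large, and set

$$A=\lfloor\alpha k\rfloor,\qquad\mu=q^A,\qquad K=A+\left\lfloor\frac{\ln(W/(1+\delta))}{\ln(1/q)}\right\rfloor,\qquad w_t=\max\{1,\mu/q^{t-1}\}.$$

All $w_t$ lie in $[1,W/(1+\delta)]$, and $n_tw_t=\lambda_tC\max\{q^{t-1},\mu\}$. Since $\sum_{t\le A}q^{t-1}/k=1-\mu$, Lemma 3.2 gives

$$\frac{\mathbb E[\mathrm{OPT}]}C\ge\Big(1-\frac1{2\sqrt Q}\Big)\Big(1+\mu\,\frac{K-A}k\Big).$$

Using $\sigma_t\le1$ and then (2),

$$\frac{\mathbb E[\mathrm{ALG}]}{(1+\delta)C}\le\sum_{t\le A}\frac{q^{t-1}-\mu}k+\mu\sum_{t=1}^{K+1}\lambda_t\sigma_t\le1-\mu\frac Ak+\eta+(K+1)\gamma.$$

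For fixed $k$ and $\delta$, we make $(K+1)\gamma$, $\eta$ and $1/\sqrt Q$ arbitrarily small by choosing $R$, then $D$, then $Q$ large. No choice depends on $B$. As $k\to\infty$ and then $\delta\to0$, the resulting bound on the ratio tends to

$$\frac{1-\alpha e^{-\alpha}}{1+e^{-\alpha}\ln W}=\frac{1-(1-\rho)(1-\rho\ln W)}{1+(1-\rho)\ln W}=\rho.\qquad\square$$

## 4. THE GENERAL UNIT-DEMAND MODEL

### 4.1. Model and Main Theorem

A bidder now has an arbitrary nonnegative value for each item.

THEOREM 4.1. *For all sufficiently large $m$ and every $B\ge1$, every truthful mechanism for unit-demand bidders, with $m$ items and $B$ copies of each, has competitive ratio $O((\log\log m)^5/\log m)$. The implied constant is absolute.*

### 4.2. Construction

Fix an integer $K\ge2$, and set

$$H=2\ln K,\qquad R=16H^2,\qquad D=K+\lceil KRH\rceil.$$

**Items.** Let $G$ be a set of $D$ equally spaced points on the circle $\mathbb R/2\pi\mathbb Z$. The items are the points of $G^D$, so $m=D^D$. For points $y,z$ of the $D$-dimensional torus, put

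$$d(y,z)=\frac1R\sum_{u=1}^D\big(1-\cos(z_u-y_u)\big).$$

If $y$ is the item nearest to $z$, then $d(y,z)\le\pi^2/(2DR)\le1$.

**Cuts.** Draw distinct coordinates $u_1,\dots,u_K$ as before, and independent uniform angles $a_1,\dots,a_K$. A cut now reweights the space. With $g(\theta)=1+\frac12\cos\theta$, define

$$P_t(z)=\prod_{s<t}g(z_{u_s}-a_s),\qquad1\le t\le K+1.$$

**Bidders.** There are $K$ phases of $C$ bidders each. Given the cuts, a bidder of phase $t$ draws a center $z$ and a number $w$, with all draws independent. The coordinates $u_1,\dots,u_{t-1}$ of $z$ are uniform on $G$, and the others are uniform on the circle. The number $w$ is exponential with mean $1$. Her value for item $y$ is

$$P_t(z)\cdot\max\{0,\;w-d(y,z)\}$$

if $y$ agrees with $z$ in coordinates $u_1,\dots,u_{t-1}$, and zero otherwise.

Call her *light* if $w\le H$, and *heavy* otherwise. She is heavy with probability $K^{-2}$. If she is light and has positive value for $y$, then

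$$P_t(z)=P_t(y)\qquad\text{and}\qquad d(y,z)\le H.\tag{3}$$

**Information.** Define $\mathcal F_s$ as in Section 3.2. For a fixed item $y$, the sequence $P_t(y)$ is a martingale with $P_1(y)=1$. Let $\Pr_y$ and $\mathbb E_y$ refer to the probability measure with density $P_{K+1}(y)$ with respect to the original one. Under this measure, given $\mathcal F_s$, the coordinate $u_s$ is still uniform among the unused ones. Given also $u_s$, the angle $a_s$ has density $g(y_{u_s}-a_s)$ relative to the uniform distribution.

### 4.3. Analysis

We first bound the optimum, using the reverse maximal inequality argument of Gundy [1969].

LEMMA 4.2. $\mathbb E[\mathrm{OPT}]=\Omega(KC)$.

PROOF. Fix an item $y$, and let $P^*=\max_{t\le K}P_t(y)$. When the martingale first exceeds $\lambda\ge1$, it is at most $\frac32\lambda$. Summing over the possible times at which this happens gives $\Pr_y[P^*>\lambda]\le\frac32\lambda\Pr[P^*>\lambda]$. Hence

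$$\mathbb E P^*\ge\frac23\int_1^\infty\frac{\Pr_y[P^*>\lambda]}{\lambda}\,d\lambda=\frac23\,\mathbb E_y\ln P^*\ge\frac23\,\mathbb E_y\ln P_K(y)=\frac23(K-1)\kappa,$$

where $\kappa=\frac1{2\pi}\int_0^{2\pi}g\ln g$ is positive by Jensen's inequality.

Split each phase into $B$ groups of $m$ bidders, and fix the cuts. For the $j$-th copy of $y$, consider the $j$-th group of a phase that maximizes $P_t(y)$. Give the copy to a bidder in this group who has $w\ge2$ and whose nearest item is $y$, if there is one. There is one with probability $1-(1-e^{-2}/m)^m>1/8$, and she values $y$ at least $P^*$. No bidder receives two copies. Summing over the copies proves the lemma. □

Next we interpolate between typical bidders and bidders in the final region. For a fixed phase $t$ and $\tau\in[0,\frac12]$, let

$$\omega_\tau(z)=\prod_{s=t}^K\big(1+\tau\cos(z_{u_s}-a_s)\big),\qquad\Psi_t(\tau)=\mathbb E\sum_{i\text{ in phase }t}P_t(z_i)\,\omega_\tau(z_i)\,\mathbf 1[i\text{ served}],$$

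where $z_i$ is the center of bidder $i$. Note that $\omega_0=1$ and $P_t\,\omega_{1/2}=P_{K+1}$.

A shifted cosine averages to zero both on $G$ and on the circle, so $\mathbb E[P_t(z_i)\omega_\tau(z_i)]=1$. Consequently,

$$\mathbb E\sum_{i\text{ in phase }t}P_t(z_i)\,\omega_\tau(z_i)\,\mathbf 1[i\text{ heavy}]=C/K^2.\tag{4}$$

The following lemma is the counterpart of Lemma 3.3. Again it does not require truthfulness.

LEMMA 4.3. $\sum_{t=1}^K\Psi_t(\frac12)\le4C$.

PROOF. By (4), heavy bidders contribute at most $C$. We charge each served light bidder to a copy in her final bundle that she values positively. It suffices to show that each copy is charged at most $3$ in expectation.

Fix a copy of item $y$. If at the end of phase $s$ it is held by a light bidder who values it positively, let $c_s$ be her center. Otherwise let $c_s=y$. In both cases $c_s$ is determined by $\mathcal F_s$, and $d(y,c_s)\le H$. Define

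$$X_s=\frac{P_s(c_s)}{P_s(y)},\qquad X'_s=\frac{P_{s+1}(c_s)}{P_{s+1}(y)}.$$

The expected charge is at most $\mathbb E\,P_{K+1}(c_K)=\mathbb E_yX'_K$.

If $c_{s+1}\ne c_s$, then $c_{s+1}$ is either $y$ or the center of a bidder of phase $s+1$. So (3) gives

$$X_1=1,\qquad X_{s+1}\in\{X'_s,1\}.\tag{5}$$

Condition on $\mathcal F_s$ and write $z=c_s$. We have $X'_s=X_sL$, where $L=g(z_{u_s}-a_s)/g(y_{u_s}-a_s)$. Under $\Pr_y$, given $u_s=u$, the factor $L$ has mean $1$ and variance

$$\frac1{2\pi}\int_0^{2\pi}\frac{\big(g(z_u-a)-g(y_u-a)\big)^2}{g(y_u-a)}\,da\le\frac12\big(1-\cos(z_u-y_u)\big),$$

where we used $g\ge\frac12$. Averaging over $u_s$, its variance is at most $RH/(2(D-K))\le1/(2K)$. Since $X_s^2\le2+2(X_s-1)^2$,

$$1+\mathbb E_y(X'_s-1)^2\le1+\mathbb E_y(X_s-1)^2+\frac{\mathbb E_yX_s^2}{2K}\le\Big(1+\frac1K\Big)\big(1+\mathbb E_y(X_s-1)^2\big).$$

By (5), $(X_{s+1}-1)^2\le(X'_s-1)^2$. Induction gives $1+\mathbb E_y(X'_K-1)^2\le e$, and therefore $\mathbb E_yX'_K\le1+\sqrt{e-1}<3$. □

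LEMMA 4.4. *Under a truthful mechanism, $\Psi_t(0)\le2\Psi_t(\frac12)+2C/K$ for every phase $t$.*

PROOF. We first express $\Psi_t$ through utilities. Consider a bidder $i$ of phase $t$. Condition on all cuts, on the parameters of all other bidders, and on coordinates $u_1,\dots,u_{t-1}$ of her center. This fixes $P=P_t(z)$. Her other coordinates, which we call *free*, and her number $w$ keep their original distribution.

Let $U_i(z,w)$ be her expected utility minus that of the zero valuation. Then $U_i(z,0)=0$, and by Lemma 2.2, $U_i$ is Lipschitz in $w$ and the free coordinates. When she is served, let $Y_i$ be her best item in her final bundle, with ties broken in a fixed order. Lemma 2.2 gives

$$U_i(z',w')-U_i(z,w)\ge P\cdot\mathbb E\big[\mathbf 1[i\text{ served}]\,\big(w'-w-d(Y_i,z')+d(Y_i,z)\big)\big],$$

where the expectation is over the coins when she has parameters $(z,w)$. The right-hand side is smooth in $(z',w')$, and equality holds at $(z,w)$. So the partial derivatives of the two sides agree there whenever they exist. Almost everywhere, for each free coordinate $u$,

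$$\frac{\partial U_i}{\partial w}=P\cdot\Pr[i\text{ served}],\qquad\frac{\partial U_i}{\partial z_u}=-\frac PR\,\mathbb E\big[\mathbf 1[i\text{ served}]\sin(z_u-Y_{i,u})\big].\tag{6}$$

Integration by parts gives $\int_0^\infty e^{-w}\,\partial_wU_i\,dw=\int_0^\infty e^{-w}U_i\,dw$. Removing the conditioning, we obtain

$$\Psi_t(\tau)=\sum_i\mathbb E[\omega_\tau(z_i)\,U_i],$$

where sums over $i$ range over phase $t$.

Next we differentiate in $\tau$. For $s\ge t$, write $\theta_s=z_{u_s}-a_s$ and $\xi_s=\sin\theta_s/(1+\tau\cos\theta_s)$. Then $|\xi_s|\le2$, and

$$\frac{\partial\omega_\tau}{\partial\tau}=\sum_{s=t}^K\frac{\partial(\omega_\tau\xi_s)}{\partial z_{u_s}}.$$

Since $0\le U_i\le(3/2)^Kw$, we may differentiate under the expectation. Integrating by parts on each circle and using (6), we get

$$\Psi_t'(\tau)=\mathbb E\sum_iP_t(z_i)\,\omega_\tau(z_i)\,\mathbf 1[i\text{ served}]\;Z(Y_i,z_i),\qquad Z(y,z)=\frac1R\sum_{s=t}^K\xi_s\sin(z_{u_s}-y_{u_s}).$$

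As $|Z|\le K$, we have $Z\ge-1-K\cdot\mathbf 1[Z<-1]$. Hence $\Psi'_t(\tau)\ge-\Psi_t(\tau)-K\Delta$, where

$$\Delta=\mathbb E\sum_iP_t(z_i)\,\omega_\tau(z_i)\,\mathbf 1[i\text{ served and }Z(Y_i,z_i)<-1].$$

We claim that $\Delta\le2C/K^2$. Heavy bidders contribute at most $C/K^2$ by (4). A served light bidder $i$ already held a copy of $Y_i$ at the end of phase $t$. We may therefore take a union bound over the copies that are then held, and valued positively, by light bidders of phase $t$. These copies and their holders are determined by $\mathcal F_t$.

Condition on $\mathcal F_t$ and on $u_t,\dots,u_K$. Consider one such copy, of item $y$, whose holder has center $z$. The weight $\omega_\tau(z)$ is a probability density for $a_t,\dots,a_K$. Under it, the angles $\theta_s$ are independent and symmetric, so the $\xi_s$ are independent with mean zero. The $s$-th term of $Z(y,z)$ has absolute value at most $b_s=\frac2R|\sin(z_{u_s}-y_{u_s})|$. By $\sin^2\theta\le2(1-\cos\theta)$ and (3),

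$$\sum_sb_s^2\le\frac{8\,d(y,z)}R\le\frac1{2H}.$$

By Hoeffding's inequality, $Z(y,z)<-1$ has probability at most $\exp(-1/(2\sum_sb_s^2))\le K^{-2}$ under this density. Since $P_t(z)=P_t(y)$, the copy contributes at most $P_t(y)/K^2$. Each copy has at most one holder and $\mathbb EP_t(y)=1$, so light bidders contribute at most $C/K^2$. This proves the claim.

Thus $\Psi'_t\ge-\Psi_t-2C/K$, which says that $e^\tau(\Psi_t(\tau)+2C/K)$ is nondecreasing. Compare $\tau=0$ with $\tau=\frac12$, and use $\sqrt e<2$. □

PROOF OF THEOREM 4.1. Lemmas 4.3 and 4.4 give $\sum_t\Psi_t(0)\le10C$. The final value of a bidder of phase $t$ is at most

$$H\,P_t(z)\,\mathbf 1[\text{served}]+P_t(z)\max\{0,w-H\}.$$

The second term has mean $K^{-2}$, so $\mathbb E[\mathrm{ALG}]\le(10H+1)C$. By Lemma 4.2, the competitive ratio is $O(\log K/K)$.

Given $m$, take the largest $K$ with $D^D\le m$, and add items that nobody values. Since $D\ln D=O(K\log^4K)$, we have $K=\Omega(\log m/(\log\log m)^4)$. Also $K\le\log_2m$, and the theorem follows. □

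## 5. MATCHING MECHANISMS FOR SWM WITH ONLINE BIDDERS

Unit-demand valuations are monotone and submodular, so both impossibility results apply to SWM with online bidders. We now give the corresponding mechanisms. All valuations satisfy $f(\emptyset)=0$.

### 5.1. Bounded Values

In the multi-set setting of [Korula et al. 2012], item $j$ has $n_j$ identical copies, and a bidder can use at most $d_j$ of them. The *capacity ratio* is $r=\min_jn_j/d_j$.

Part (1) below is the ranking algorithm of Ma and Simchi-Levi [2020], with an analysis in the style of [Devanur et al. 2013]. Part (2) adapts their balance algorithm. We include the proofs for completeness.

PROPOSITION 5.1. *Let $W>1$ and $\rho=\rho(W)$. Posted-price mechanisms that never reassign achieve the following ratios.*

1. *Ratio $\rho$, with random prices, for unit-demand bidders with item values in $\{0\}\cup[1,W]$ and arbitrary supplies.*
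2. *Ratio $\rho/\kappa_r$, deterministically, for monotone submodular bidders with all marginal values in $\{0\}\cup[1,W]$ and capacity ratio $r>1$. Here $\kappa_r=\frac r{r-1}e^{1/(\rho(r-1))}$, which tends to $1$ as $r\to\infty$.*

PROOF. Let $\alpha=-\ln(1-\rho)$. Define $\varphi(z)=\frac{1-\rho}\rho(e^z-1)$ for $0\le z\le\alpha$, and $\varphi(z)=e^{(z-\alpha)/\rho}$ for $z\ge\alpha$. This function is increasing and continuously differentiable, with $\varphi(0)=0$ and $\varphi(1)=W$. Moreover, for $h\ge0$,

$$\rho\varphi'=\rho\varphi+(1-\rho)\max\{1,\varphi\},\qquad\varphi'(z+h)\le e^{h/\rho}\varphi'(z).\tag{7}$$

For (1), treat copies as distinct items. Price item $j$ at $\varphi(z_j)$, with the $z_j$ independent and uniform on $[0,1]$. Each bidder buys an unsold item of largest positive utility, if any, with ties broken in a fixed order.

Let $w_{ij}$ be the value of bidder $i$ for item $j$. When $i$ buys $j$, credit $\rho\varphi'(z_j)$ to the item and the rest of $w_{ij}$ to the bidder. By (7) and $w_{ij}\ge\max\{1,\varphi(z_j)\}$, her credit is at least $\rho$ times her utility.

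Fix any $i$ and $j$, and all prices except that of $j$. Let $u$ be the utility of $i$ in the market without $j$. By induction on arrivals, adding $j$ only enlarges the set of unsold items, so her credit is at least $\rho u$. If $j$ is never sold, the two runs coincide. Hence $j$ is sold whenever $\varphi(z_j)<w_{ij}-u$, and its expected credit is at least $\rho(w_{ij}-u)$. All credits are nonnegative, so summing over an optimal matching proves (1).

For (2), price each copy of $j$ at $p_j=\varphi(z_j)$, where $z_j$ is the number of copies sold so far divided by $n_j(1-1/r)$. Bidder $i$ takes an inclusion-minimal bundle $S$ of maximum utility $u_i$, among all bundles with at most $d_j$ copies of each $j$.

The marginal value of each copy in $S$ strictly exceeds its price. Thus every item $j$ in $S$ has $p_j<W$, so $z_j<1$ and at least $d_j$ copies remain. Submodularity also gives $f_i(S)\ge\sum_{j\in S}\max\{1,p_j\}$, where the sum counts copies.

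Her purchase raises each $z_j$ by at most $1/(r-1)$. By (7), it raises $\sum_iu_i+\sum_jn_jp_j$ by at most

$$\kappa_r\Big(u_i+\sum_{j\in S}\varphi'(z_j)\Big)\le\kappa_r\Big(f_i(S)+\frac{1-\rho}\rho f_i(S)\Big)=\frac{\kappa_r}\rho f_i(S).$$

That sum starts at zero. Since prices only rise, it ends at no less than OPT. □

Both mechanisms are universally truthful. Both domains contain the single-value bidders, for whom we may take $d_j=1$. By Theorem 3.1, $\rho(W)$ is therefore the optimal truthful ratio in setting (1), and in the limit $r\to\infty$ in setting (2).

### 5.2. Unbounded Values

Without a bound on values, reassignment is needed even for one item. We combine a second-price auction with a random uniform price, following [Dobzinski et al. 2006; Balcan et al. 2008]. Reassignment lets the price follow the scale of the bids.

PROPOSITION 5.2. *For monotone submodular bidders and $m$ items in unit supply, there is a universally truthful mechanism with ratio $1/(16\ell)$, where $\ell=\lceil\log_2(8m)\rceil$.*

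PROOF. With probability $\frac12$, run a second-price auction for the bundle of all items, moving the bundle whenever a higher bid arrives.

Otherwise, draw $\theta$ uniformly from $\{0,\dots,\ell-1\}$. For $h>0$, let $\langle h\rangle$ be the largest number of the form $2^{\theta+\ell n}$, $n\in\mathbb Z$, that is at most $h$. Let $\langle0\rangle=0$. Put $h_i=\max_jf_i(\{j\})$ and $p_i=\langle\max_{s<i}h_s\rangle$, with $p_1=0$. When bidder $i$ arrives:

1. Offer her, at price $p_i$ each, all items not held by a bidder $s$ with $p_s=p_i$. She chooses a bundle of maximum utility.
2. Evict and refund every earlier bidder $s$ with $p_s<\langle h_i\rangle$. Then give $i$ her bundle.

If she chooses a nonempty bundle, subadditivity gives $h_i\ge p_i$. All holders with lower prices are then evicted, so her bundle is free. Her offer, and whether she is later evicted, depend only on $\theta$ and the other bidders' reports. The mechanism is therefore universally truthful.

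Let $(O_i)$ be an optimal allocation. Order each $O_i$, and let $v_j$ be the marginal value of $j\in O_i$ over its predecessors; put $v_j=0$ for unallocated items. Then $\sum_jv_j=\mathrm{OPT}$. Also $v_j\le h_i$ for $j\in O_i$, and $f_i(S)\ge\sum_{j\in S}v_j$ for $S\subseteq O_i$.

Assume $h=\max_ih_i>0$. Let $p=\langle h\rangle$ and $J=\{j:v_j\ge2p\}$, and let $i^*$ be the first bidder with $h_i\ge p$. No item of $J$ belongs to $O_i$ for a bidder $i<i^*$. Bidders after $i^*$ face price $p$ and are never evicted, and each is offered every item that none of them buys.

Each item of $J\setminus O_{i^*}$ thus either earns revenue $p$ from these bidders, or adds at least $p$ to the utility available to its owner in the optimum. So the second branch has welfare at least $p\,|J\setminus O_{i^*}|$. The first branch has welfare at least $f_{i^*}(O_{i^*})\ge p\,|J\cap O_{i^*}|$, whatever $\theta$ is. Hence $\mathbb E[\mathrm{ALG}]\ge\frac12\mathbb E[p\,|J|]$.

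The price $p$ is uniform over the $\ell$ powers of two in $(2^{-\ell}h,h]$. If $v_j\ge h/(2m)$, one of them lies in $(v_j/4,v_j/2]$, so $j$ contributes at least $v_j/(4\ell)$ to $\mathbb E[p\,|J|]$. The remaining items have total value at most $h/2\le\mathrm{OPT}/2$. Therefore $\mathbb E[p\,|J|]\ge\mathrm{OPT}/(8\ell)$. □

*Remark 5.3.* For unit supplies, Theorem 4.1 and Proposition 5.2 leave a gap of $O((\log\log m)^5)$. Lemmas 3.4 and 4.4 apply truthfulness after fixing the later reports. Our results therefore do not cover Bayesian incentive compatibility, where a bidder averages over the future.
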